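# Fair and Efficient Allocations Beyond Matroid Rank: Order-Neutral Submodular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbou, Chakraborty, Igarashi and Zick proved that matroid rank valuations admit a utilitarian optimal allocation that is envy-free up to one item (EF1). We extend their existence theorem to all *order-neutral* submodular valuations: those for which the multiset of marginal gains collected while building a bundle does not depend on the order of its items. This class contains both the additive and the matroid rank valuations. For any number of such agents, if the items are all goods or all chores, some complete EF1 allocation maximizes a positively weighted sum of utilities. It is therefore fractionally Pareto optimal.

The result is tight. Among classes of valuations for goods, or for chores, that are closed under renaming items, minors and direct sums, the guarantee holds exactly for those contained in the order-neutral submodular class. In every other such class it fails for two agents, even if any constant number of items may be removed. For integer valuations and a fixed number of agents, the allocation can be computed in polynomial time from value queries.

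## 1 Introduction

Consider a registrar who has to divide course seats among students. One student wants as many courses as fit into her timetable and is otherwise indifferent. A second has no timetable conflicts, but values each course differently. A third groups the courses by subject, cares more about her major than her minor, and gains less from each further course in a subject. Can the seats be divided both fairly and efficiently?

The usual formalization asks for an allocation that is *envy-free up to one item* (EF1) and *Pareto optimal* (PO). If all students are of the first kind and their conflicts form matroids, they have *matroid rank valuations*. Benabbou et al. [6] showed that an EF1 allocation of maximum utilitarian welfare then exists and can be found in polynomial time. If all students are of the second kind, their valuations are additive, and Caragiannis et al. [8] showed that maximizing Nash welfare gives EF1 and PO.

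Neither theorem covers the third student, or a population containing the first two. With just one student of each of the first two kinds, the utilitarian, Nash and leximin rules can all violate EF1 (Example 2.1). Diminishing returns alone are not enough either, since EF1 and PO are incompatible for general submodular valuations [9, 16]. Benabbou et al. asked which of their findings survive for more general valuations. We identify a single property, shared by all three students, that makes fairness compatible with efficiency.

### 1.1 Our Contributions

Build a bundle one item at a time and record the marginal gains. A valuation is *order-neutral* if the multiset of recorded numbers never depends on the order of the items [11]. An allocation is *fractionally Pareto optimal* (fPO) if it maximizes a weighted sum of utilities with positive weights. Our results are as follows.

**(a) Existence.** If all valuations are order-neutral and submodular, and the items are all goods or all chores, then a complete EF1 and fPO allocation exists (Theorem 3.1). The number of agents is arbitrary, and their valuations need not be related in any way.

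**(b) Tightness.** Take a class of valuations for goods, or for chores, that is closed under renaming items, minors and direct sums. It guarantees EF1 and fPO if and only if all its members are order-neutral and submodular (Theorem 4.1).

**(c) Computation.** For integer valuations and a fixed number of agents, the allocation in (a) can be computed in polynomial time (Theorem 5.1). For submodular goods where the marginal gain of each item $o$ is either $0$ or a common value $\lambda_o$, a utilitarian optimal EF1 allocation can be computed in polynomial time for any number of agents (Proposition 5.2).

Under matroid rank valuations every PO allocation is utilitarian optimal [6], so (a) contains the existence part of the main theorem of [6]. Outside that class the weights cannot be dispensed with, by Example 2.1. Table 1 lists the earlier existence theorems that (a) contains. To our knowledge, even EF1 and PO was not known for general profiles in which each agent is either additive or matroid rank.

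| Valuations | Goods | Chores |
|---|---|---|
| Submodular with binary marginals | EF1 + utilitarian optimal [1, 6] | EF1 + PO [4] |
| Additive | EF1 + PO [8]; EF1 + fPO [3] | EF1 + fPO [18] |
| Order-neutral submodular | **EF1 + fPO (Theorem 3.1)** | **EF1 + fPO (Theorem 3.1)** |

*Table 1. Existence results. The last class contains the other two.*

The main step is to represent a valuation by *slots*, one for each marginal gain, in place of items. A tie between two agents may be resolvable only by a long chain of swaps through other agents. We show that, under suitable prices, resolving it moves a single slot and leaves everyone else's spending unchanged. This is what limits envy to one item.

### 1.2 Related Work

**Additive valuations.** Barman, Krishnamurthy and Vaish [3] obtained EF1 and fPO for goods by balancing spending up to one item, and we use the same certificate. Mahara gave a polynomial-time algorithm for a fixed number of agents [17] and proved existence for chores [18]. We follow the plan of [18]: perturb the instance, choose weights by the KKM lemma, and resolve ties along a forest. The KKM lemma is also applied to welfare weights in [2, 13]. Our contribution to this plan is the slot and price structure of Sections 3.1 and 3.2, which makes it work without additivity.

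**Matroid rank valuations and their extensions.** For matroid rank valuations, utilitarian optimality is also compatible with truthfulness and Lorenz dominance [1], with maximin shares [5], and with various weighted objectives [22]. Once two positive marginal values are allowed, neither Nash welfare nor leximin guarantees EF1 [10]. Cousins, Viswanathan and Zick [11] introduced order-neutrality to compute leximin allocations when marginals lie in $\{-1,0,c\}$ for a positive integer $c$. They showed that the number of marginal gains reaching a given threshold is a matroid rank function. Our Lemma 3.2 refines this fact.

**General submodular valuations.** Mackenzie and Suzuki [16] and Chandramouleeswaran and Nimbhorkar [9] gave two-agent counterexamples to EF1 and PO. Both also prove existence when agents share a scale. In [16] the valuations have a common envelope, as common-weight matroid rank functions do. In [9] all agents but one have the same additive valuation. These results are incomparable with (a): they allow valuations that are not order-neutral, but require agreement between agents and give only PO. Mackenzie and Suzuki also show that EF1 and fPO can conflict for weighted matroid rank valuations. Result (b) produces such a conflict from any violation of order-neutrality.

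## 2 Model and Definitions

There is a set $N=[n]$ of agents and a set $O$ of $m\ge1$ items. We assume $n\ge2$, as the case $n=1$ is trivial. Agent $i$ has a valuation $v_i:2^O\to\mathbb R$ with $v_i(\emptyset)=0$, given by a value oracle. We write $S+o$ and $S-o$ for adding and removing an element. For $o\notin S$, the *marginal gain* of $o$ is $\Delta(S;o)=v(S+o)-v(S)$.

A valuation is *for goods* if all its marginal gains are nonnegative, and *for chores* if all are nonpositive. In a *goods instance* all valuations are for goods, and in a *chores instance* all are for chores. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $O$ into possibly empty bundles, so allocations are complete.

### 2.1 Fairness and Efficiency Criteria

An allocation is EF$\kappa$ if for all $i,j\in N$ there is $X\subseteq A_i\cup A_j$ with $|X|\le\kappa$ and
$$v_i(A_i\setminus X)\ge v_i(A_j\setminus X).$$
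For $\kappa=1$ this is the usual EF1: one removes a good from the envied bundle, or a chore from one's own.

An allocation is *$w$-optimal* if it maximizes $\sum_i w_iv_i(A_i)$. It is *utilitarian optimal* if this holds for equal positive weights, and *fPO* if it holds for some positive weights. An fPO allocation is not Pareto dominated by any allocation or lottery over allocations. The converse also holds [16, Proposition 2.5].

### 2.2 Submodular Valuations

A valuation is *submodular* if $\Delta(S;o)\ge\Delta(S';o)$ whenever $S\subseteq S'$ and $o\notin S'$. It is a *matroid rank function* if, in addition, all marginal gains are $0$ or $1$.

A valuation is *order-neutral* if for every $S=\{o_1,\dots,o_k\}$ the multiset
$$\mu(S)=\{\Delta(\{o_1,\dots,o_{l-1}\};o_l): l\in[k]\}$$
does not depend on the numbering of $S$. The *direct sum* of valuations $v,v'$ on disjoint sets $O,O'$ is $S\mapsto v(S\cap O)+v'(S\cap O')$. The following valuations are order-neutral and submodular:

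- additive valuations;
- $f(r(S))$, where $r$ is a matroid rank function and $f$ is concave and nondecreasing with $f(0)=0$;
- submodular valuations with at most two distinct marginal gains, since $|S|$ and $v(S)$ then determine $\mu(S)$;
- direct sums of order-neutral submodular valuations.

Thus each student may have her own division of courses into subjects, with her own matroid and concave value scale in each subject.

**Example 2.1.** Let $X=\{x_1,\dots,x_4\}$, $Y=\{y_1,y_2\}$ and $O=X\cup Y$. Agent 1 has the matroid rank valuation $\min\{|S\cap X|,2\}+|S\cap Y|$. Agent 2 is additive, with values $0,0,\frac18,\frac18$ on $X$ and $\frac38,\frac38$ on $Y$.

Every PO allocation gives $x_1,x_2$ to agent 1 and $x_3,x_4$ to agent 2. If agent 1 also gets $j$ items of $Y$, the utilities are $(2+j,\,1-3j/8)$. Nash welfare and leximin select $j=0$, where agent 1 values the other bundle at $3>2$ after any removal. Utilitarian welfare selects $j=2$, where agent 2 values the other bundle at no less than $\frac38>\frac14$ after any removal. The choice $j=1$ is envy-free and $(3,8)$-optimal. ■

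## 3 Order-Neutral Submodular Valuations

This section proves our main result.

**Theorem 3.1.** *Every goods instance and every chores instance with order-neutral submodular valuations has an allocation that is EF1 and fPO.*

### 3.1 Slots

Let $c_{i1}\ge\dots\ge c_{im}$ be the elements of $\mu_i(O)$, the multiset of marginal gains of agent $i$. We call $s=(i,k)$ a *slot* of agent $i$, with *value* $c_s=c_{ik}$.

For $S\subseteq S'$ we have $\mu_i(S)\subseteq\mu_i(S')$ as multisets, because the items of $S$ can be added first. If a number occurs $h$ times in $\mu_i(S)$, we say that $S$ *fills* the first $h$ slots of agent $i$ with that value. Put $d_s(S)=1$ if $S$ fills $s$, and $d_s(S)=0$ otherwise. Each $d_s$ is nondecreasing, and
$$\sum_k d_{ik}(S)=|S|,\qquad \sum_k c_{ik}d_{ik}(S)=v_i(S).$$

**Lemma 3.2.** *For all $i$ and $k$, the function $d_{i1}+\dots+d_{ik}$ is a matroid rank function.*

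*Proof.* Adding $o$ to $S$ fills one new slot, namely the first unfilled slot of value $\Delta_i(S;o)$. So the marginal gains of the function are $0$ or $1$. The gain is $1$ exactly when
$$\Delta_i(S;o)>c_{ik},\qquad\text{or}\qquad \Delta_i(S;o)=c_{ik}\text{ and }d_{ik}(S)=0.$$
Shrinking $S$ cannot decrease $\Delta_i(S;o)$ or increase $d_{ik}(S)$, so it preserves this condition. Hence the function is submodular. ∎

In matroid terms, these functions are the Higgs lifts between the threshold matroids of [11].

A set $P$ of slots is *initial* if it consists of an initial segment of each agent's slots. Let $r_i^P(S)$ be the number of slots of $i$ in $P$ that $S$ fills. By Lemma 3.2, $r_i^P$ is a matroid rank function. Define
$$F_P(L)=\sum_i r_i^P(L)+|O\setminus L|,\qquad R(P)=\min_{L\subseteq O}F_P(L).$$
Since $F_P$ is submodular, it has a unique largest minimizer $L(P)$. For all $S,L\subseteq O$,
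$$r_i^P(S)\le r_i^P(S\cap L)+|S\setminus L|\le r_i^P(L)+|S\setminus L|. \tag{1}$$

The matroid union theorem [20, Chapter 42] states that $\max_A\sum_i r_i^P(A_i)=R(P)$, and a maximizer can be found in polynomial time. Call a maximizer *tight for $P$*. If $A$ is tight for $P$ and $L$ is any minimizer of $F_P$, then (1) holds with equality for each $S=A_i$. That is,
$$r_i^P(A_i\cap L)=r_i^P(L),\qquad r_i^P(A_i)=r_i^P(L)+|A_i\setminus L|. \tag{2}$$

A *listing* is an ordering $\pi=(s_1,\dots,s_T)$ of all $T=nm$ slots in which every prefix $P_\ell=\{s_1,\dots,s_\ell\}$ is initial. We write $r_i^\ell$, $F_\ell$ and $L_\ell$ for $r_i^{P_\ell}$, $F_{P_\ell}$ and $L(P_\ell)$.

**Lemma 3.3.** *For every listing $\pi$ we have $O=L_0\supseteq L_1\supseteq\dots\supseteq L_T=\emptyset$. Moreover, a single allocation $A^\pi$ is tight for all prefixes of $\pi$, and it can be computed in polynomial time.*

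*Proof.* We have $F_0(L)=m-|L|$ and $F_T(L)=m+(n-1)|L|$, so $L_0=O$ and $L_T=\emptyset$. Nesting follows by the standard argument for parametric submodular minimization [21]. Put $L=L_{\ell-1}$ and $L'=L_\ell$. Since $F_\ell-F_{\ell-1}=d_{s_\ell}$ is nondecreasing,
$$F_{\ell-1}(L\cup L')-F_{\ell-1}(L)\le F_{\ell-1}(L')-F_{\ell-1}(L\cap L')\le F_\ell(L')-F_\ell(L\cap L')\le0.$$
So $L\cup L'$ minimizes $F_{\ell-1}$, and hence $L'\subseteq L$.

We divide each layer $D_\ell=L_{\ell-1}\setminus L_\ell$ separately. If $D_\ell\ne\emptyset$, then $L_{\ell-1}$ does not minimize $F_\ell$, and so
$$F_{\ell-1}(L_\ell)\le F_\ell(L_\ell)\le F_\ell(L_{\ell-1})-1\le F_{\ell-1}(L_{\ell-1}).$$
Thus both $L_\ell$ and $L_{\ell-1}$ minimize $F_{\ell-1}$. Take an allocation $B$ that is tight for $P_{\ell-1}$, and set $X_{i\ell}=B_i\cap D_\ell$. Applying (2) to $B$ at these two minimizers gives, for $h=\ell-1$,
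$$r_i^h(L_\ell\cup X_{i\ell})=r_i^h(L_\ell)+|X_{i\ell}|, \tag{3}$$
$$r_i^h(L_\ell\cup X_{i\ell})=r_i^h(L_{\ell-1}). \tag{4}$$
If $D_\ell=\emptyset$, both hold with $X_{i\ell}=\emptyset$. Every marginal gain of $r_i^h$ lies in $\{0,1\}$ and is nondecreasing in $h$. Therefore (3) holds for all $h\ge\ell-1$, and (4) holds for all $h\le\ell-1$.

Let $A_i^\pi=\bigcup_\ell X_{i\ell}$ and fix $h$. Add the sets $X_{iT},\dots,X_{i1}$ in this order. The items added before $X_{i\ell}$ lie in $L_\ell$. By submodularity, adding $X_{i\ell}$ raises $r_i^h$ by at least $r_i^h(L_\ell\cup X_{i\ell})-r_i^h(L_\ell)$. Using (4) for $\ell>h$ and (3) for $\ell\le h$, we obtain
$$r_i^h(A_i^\pi)\ge r_i^h(L_h)+|A_i^\pi\setminus L_h|.$$
Summing over $i$ shows that $A^\pi$ is tight for $P_h$. The construction uses $O(T)$ submodular minimizations and matroid union computations. ∎

Fix one such $A^\pi$ for each listing. Let $W(\pi)$ be the set of slots $(i,k)$ that are filled by $A_i^\pi$. Tightness for consecutive prefixes gives
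$$s_\ell\in W(\pi)\iff R(P_\ell)>R(P_{\ell-1}). \tag{5}$$

### 3.2 Prices

Give each slot a real *bid* $b_s$, with $b_{i1}\ge\dots\ge b_{im}$ for each $i$, and let $u_i=\sum_k b_{ik}d_{ik}$. A listing is *sorted* if the bids are nonincreasing along it. Sorted listings exist.

Given a sorted listing, define the *price* of $o\in D_\ell$ to be $p(o)=b_{s_\ell}$, and let $p(S)=\sum_{o\in S}p(o)$. Let $P_{>t}$ and $P_{\ge t}$ be the sets of slots with bids greater than $t$ and at least $t$, respectively. Both are prefixes of every sorted listing. The items of price at most $t$ form the set $L(P_{>t})$, so **all sorted listings give the same prices**.

**Lemma 3.4.** *Let $\pi$ be sorted and let $i\in N$.*

1. *The bundle $A_i^\pi$ maximizes $u_i(S)-p(S)$ over $S\subseteq O$. Consequently $A^\pi$ maximizes $\sum_j u_j(A_j)$.*
2. *For each $t$, the number of items of price $t$ in $A_i^\pi$, minus the number of slots of $i$ with bid $t$ in $W(\pi)$, is the same for all sorted $\pi$.*

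*Proof.* Let $z_\ell(S)=r_i^\ell(S)-|S\setminus L_\ell|$, so that $z_0=z_T=0$. Summation by parts gives
$$u_i(S)-p(S)=\sum_{\ell=1}^T b_{s_\ell}\bigl(z_\ell(S)-z_{\ell-1}(S)\bigr)=\sum_{\ell=1}^{T-1}(b_{s_\ell}-b_{s_{\ell+1}})\,z_\ell(S).$$
The last coefficients are nonnegative. By (1) we have $z_\ell(S)\le r_i^\ell(L_\ell)$, and by (2) equality holds for $S=A_i^\pi$. Since all allocations have the same total price, part 1 follows.

By (2), the difference in part 2 equals $r_i^{P_{>t}}(L(P_{>t}))-r_i^{P_{\ge t}}(L(P_{\ge t}))$, which does not involve $\pi$. ∎

Part 1 says that $p$ is a Walrasian price vector, as in the theory of gross substitutes [12]. Part 2 is the additional property we need: an agent's spending changes only when her filled slots change. We next show that these can be changed one at a time.

**Lemma 3.5 (Slot transfer).** *Let $Z$ be the set of slots with bid $t$, and suppose that they belong to distinct agents. Let $\pi,\pi'$ be sorted, and let $s\in Z$ lie in $W(\pi)$ but not in $W(\pi')$. Then there are $s'\in Z\setminus W(\pi)$ and a sorted listing $\pi''$ with $W(\pi'')=W(\pi)-s+s'$.*

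*Proof.* For $X\subseteq Z$ the set $P_{>t}\cup X$ is initial. Put $\rho(X)=R(P_{>t}\cup X)-R(P_{>t})$. The marginal gains of $\rho$ are $0$ or $1$.

To check submodularity, let $Q=P_{>t}\cup X$ and take distinct $e,f\in Z\setminus X$. With $L=L(Q+e)$ and $L'=L(Q+f)$,
$$\begin{aligned}
R(Q+e)+R(Q+f)&=F_Q(L)+F_Q(L')+d_e(L)+d_f(L')\\
&\ge F_Q(L\cup L')+F_Q(L\cap L')+d_e(L\cap L')+d_f(L\cap L')\\
&\ge R(Q)+R(Q+e+f).
\end{aligned}$$
So $\rho$ is the rank function of a matroid on $Z$.

By (5), $W(\pi)\cap Z$ and $W(\pi')\cap Z$ are bases of this matroid. Basis exchange gives $s'\in Z\setminus W(\pi)$ such that $(W(\pi)\cap Z)-s+s'$ is a basis. Obtain $\pi''$ from $\pi$ by reordering $Z$ so that this basis comes first. By (5), exactly this basis is filled within $Z$, and nothing changes outside $Z$. ∎

### 3.3 Choosing the Weights

Choose $\delta>0$ such that every nonzero difference $|v_i(S)-v_i(S')|$ is at least $4\delta$. Call a slot *nonzero* if $c_s\ne0$. Choose perturbed values $\tilde c_s$ with the following properties.

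- **(P1)** Each $\tilde c_s$ has the same sign as $c_s$, with zeros unchanged, and $\sum_s|\tilde c_s-c_s|<\delta$. The nonzero values $\tilde c_{ik}$ of each agent are strictly decreasing in $k$.
- **(P2)** For distinct sets $X,Y$ of nonzero slots with $|X|=|Y|\le n$, we have $\prod_X|\tilde c_s|\ne\prod_Y|\tilde c_s|$.
- **(P3)** For such sets, $\prod_X|c_s|<\prod_Y|c_s|$ implies $\prod_X|\tilde c_s|<\prod_Y|\tilde c_s|$.

Such values exist. In the nonzero coordinates, (P1) and (P3) define a nonempty open set, and (P2) excludes finitely many hypersurfaces. Let $\tilde v_i=\sum_k\tilde c_{ik}d_{ik}$, so that $|\tilde v_i(S)-v_i(S)|<\delta$ for all $S$.

For $w$ in the simplex $\Sigma=\{w\ge0:\sum_iw_i=1\}$, we use the bids $b_{ik}=w_i\tilde c_{ik}$. Then $u_i=w_i\tilde v_i$. The *tie graph* has a vertex for each agent and for each distinct nonzero bid. Each slot with a nonzero bid is an edge joining its agent to its bid.

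**Lemma 3.6.** *If all weights are positive, then the tie graph is a forest, and $A^\pi$ is fPO for the original valuations whenever $\pi$ is sorted.*

*Proof.* Suppose that the graph has a cycle, possibly a pair of parallel edges. At each bid vertex on the cycle we have an equation $w_i|\tilde c_s|=w_j|\tilde c_{s'}|$. Multiplying these equations around the cycle cancels the weights and contradicts (P2).

For the second claim, we find positive weights $w'$ such that $\pi$ is sorted for the bids $w_i'c_{ik}$. Then $A^\pi$ is $w'$-optimal by Lemma 3.4(1).

For any positive weights, the zero slots come last for goods and first for chores. The order of the nonzero slots imposes constraints of the form $w_i'|c_s|\ge w_j'|c_{s'}|$. After taking logarithms, these are difference constraints on the agents. They are feasible if and only if $\prod|c_s|\ge\prod|c_{s'}|$ along every simple directed cycle of constraints, including loops. The same system with $\tilde c$ in place of $c$ has the solution $w$, so the cycle inequalities hold for $\tilde c$. By (P3), they hold for $c$. ∎

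Let $\theta=1$ for goods and $\theta=-1$ for chores. For a sorted listing $\pi$, define the *load* of agent $i$ as
$$\sigma_i(\pi)=\theta\bigl(p(A_i^\pi)+\delta w_i\bigr).$$
The term $\delta w_i$ will keep the weights positive.

We use two forms of the KKM lemma. Closed sets $C_1,\dots,C_n$ that cover $\Sigma$ have a common point if each $C_i$ is disjoint from the facet $\{w_i=0\}$ [14]. They also have a common point if each $C_i$ contains that facet [19].

**Lemma 3.7.** *There is a positive $w\in\Sigma$ such that every agent has the smallest load under some sorted listing.*

*Proof.* Let $C_i$ be the set of $w$ for which some sorted $\pi$ has $\sigma_i(\pi)=\min_j\sigma_j(\pi)$. These sets cover $\Sigma$. For a fixed listing, being sorted is a system of weak linear inequalities in $w$, and each load is linear in $w$. Hence each $C_i$ is closed.

Suppose that $w_i=0$, and let $\pi$ be any sorted listing. Then $u_i=0$, so $A_i^\pi$ is a bundle of minimum price by Lemma 3.4(1).

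For goods, prices are nonnegative. Thus $\sigma_i(\pi)=0$, while $\sigma_j(\pi)\ge\delta w_j$ for all $j$. So $w\in C_i$, and $w\notin C_j$ whenever $w_j>0$.

For chores, prices are nonpositive, so $A_i^\pi$ contains every item of negative price. Thus $\sigma_i(\pi)\ge0$, while $\sigma_j(\pi)=-\delta w_j$ for $j\ne i$. Some $w_j$ is positive, so $w\notin C_i$.

In each case one form of the KKM lemma gives a common point, and we have shown that no boundary point lies in all the sets. ∎

### 3.4 Finding an EF1 Allocation

Fix $w$ as in Lemma 3.7. A nonzero slot is *flexible* if it lies in $W(\pi)$ for some sorted listings but not for all.

**Lemma 3.8.** *There are a sorted listing $\pi$ and a number $\tau$ such that all loads are at least $\tau$, and every agent $i$ with $\sigma_i(\pi)>\tau$ has a flexible slot $s\in W(\pi)$ with $\sigma_i(\pi)-|b_s|\le\tau$.*

*Proof.* Multiply the difference in Lemma 3.4(2) by $t$ and sum over $t$. This gives constants $\sigma_i^0$ such that, for every sorted $\pi$,
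$$\sigma_i(\pi)=\sigma_i^0+\sum_{\substack{s\in W(\pi)\\ s\text{ a flexible slot of }i}}|b_s|. \tag{6}$$
Let $\tau=\max_\pi\min_j\sigma_j(\pi)$, where $\pi$ ranges over sorted listings. Each agent has the smallest load under one of them, so $\sigma_i^0\le\tau$ for every $i$.

Root each tree of the tie graph at an agent. Define the depth of a slot to be the depth of its agent. Among the sorted listings with all loads at least $\tau$, choose $\pi$ to maximize the total depth of the nonzero slots in $W(\pi)$.

Suppose that the conclusion fails for agent $i$. By (6) and $\sigma_i^0\le\tau$, she has at least two flexible slots in $W(\pi)$. At most one of these edges leads to her parent, so another one, $s$, leads to a child $t$.

The tie graph has no parallel edges, so Lemma 3.5 applies. It replaces $s$ by a slot with bid $t$ that belongs to another agent $j$, who must be a child of $t$. By (6), the load of $i$ drops by $|b_s|$ and, by assumption, stays above $\tau$. The load of $j$ rises, and all other loads are unchanged. The total depth rises by $2$, a contradiction. ∎

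*Proof of Theorem 3.1.* Take $\pi$ and $\tau$ from Lemma 3.8, and let $A=A^\pi$. By Lemma 3.6, $A$ is fPO. By Lemma 3.4(1),
$$w_i\bigl(\tilde v_i(S)-\tilde v_i(A_i)\bigr)\le p(S)-p(A_i)\qquad\text{for all }i\text{ and }S. \tag{7}$$
We check EF1 for agent $i$ towards agent $j$.

*Goods.* If $\sigma_j(\pi)=\tau$, let $X=\emptyset$. Otherwise let $s$ be the slot of $j$ given by Lemma 3.8. It is her only slot with bid $b_s$, and some other sorted listing leaves it unfilled. By Lemma 3.4(2), $A_j$ has one more item of price $b_s$ than her bundle under that listing. So $A_j$ contains an item of price $b_s$; let $X$ consist of this item. In both cases,
$$p(A_j\setminus X)\le\tau\le p(A_i)+\delta w_i.$$
By (7), $\tilde v_i(A_j\setminus X)\le\tilde v_i(A_i)+\delta$. Hence $v_i(A_j\setminus X)<v_i(A_i)+3\delta$. By the choice of $\delta$, this means $v_i(A_j\setminus X)\le v_i(A_i)$.

*Chores.* If $\sigma_i(\pi)=\tau$, let $X=\emptyset$ and $\eta=0$. Otherwise let $s$ be the slot of $i$ given by Lemma 3.8, and let $\eta=|\tilde c_s|$. Since $A_i$ fills $s$, some item $o$ has marginal gain $c_s$ when $A_i$ is built in a fixed order. Submodularity gives $\Delta_i(A_i-o;o)\le c_s$. Let $X=\{o\}$. In both cases,
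$$v_i(A_i\setminus X)\ge v_i(A_i)+\eta-\delta.$$
From $\sigma_i(\pi)-w_i\eta\le\tau\le\sigma_j(\pi)$ we obtain $p(A_j)-p(A_i)\le w_i(\eta+\delta)$. By (7),
$$v_i(A_j)<v_i(A_i)+\eta+3\delta\le v_i(A_i\setminus X)+4\delta.$$
By the choice of $\delta$, this means $v_i(A_j)\le v_i(A_i\setminus X)$. ∎

## 4 Valuations That Are Not Order-Neutral

A *minor* of $v$ is a valuation $S\mapsto v(C\cup S)-v(C)$ on a set $D\subseteq O\setminus C$. It describes an agent who already owns $C$ and is offered items from $D$. Call a class of valuations *closed* if it is closed under renaming items, minors and direct sums.

The additive, matroid rank, gross substitutes and submodular classes are closed. So is the order-neutral submodular class: a minor has the multisets $\mu(C\cup S)\setminus\mu(C)$, and a direct sum combines the multisets of its parts.

**Theorem 4.1.** *Let $\mathcal V$ be a closed class of valuations for goods, or a closed class of valuations for chores. The following are equivalent.*

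1. *Every member of $\mathcal V$ is order-neutral and submodular.*
2. *Every instance with valuations in $\mathcal V$ has an EF1 and fPO allocation.*
3. *For some constant $\kappa$, every two-agent instance with valuations in $\mathcal V$ has an EF$\kappa$ and fPO allocation.*

*Proof.* Theorem 3.1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Suppose that 1 fails for some $v\in\mathcal V$.

For a two-item minor $u$ of $v$, name the items $x,y$ so that $\alpha=u(\{x\})\ge\beta=u(\{y\})$. Put $U=u(\{x,y\})$ and $\gamma=\alpha+\beta-U$. The valuation $v$ is submodular exactly when $\gamma\ge0$ for all such minors. Swapping two adjacent items in an ordering exchanges the gains $\{\alpha,\beta-\gamma\}$ and $\{\beta,\alpha-\gamma\}$, which agree if $\gamma=0$ or $\alpha=\beta$. Adjacent swaps connect all orderings. Hence some minor $u$ has either $\gamma<0$, or $\gamma>0$ and $\alpha>\beta$.

For $q\ge2$, arrange items $x_1,y_1,\dots,x_q,y_q$ on a cycle. Let $v_1$ be the direct sum of copies of $u$ on the pairs $\{x_h,y_h\}$. Let $v_2$ be the direct sum of copies on the pairs $\{x_{h+1},y_h\}$, with indices modulo $q$. Both lie in $\mathcal V$. We can write
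$$v_i(S)=a(S)-\gamma e_i(S),$$
where $a$ is additive with $a(x_h)=\alpha$ and $a(y_h)=\beta$, and $e_i(S)$ counts the pairs of agent $i$ inside $S$.

Let $A$ be $w$-optimal for positive weights, and put $V_i=v_i(A_i)$. Then
$$V_1+V_2=q(\alpha+\beta)-\gamma\bigl(e_1(A_1)+e_2(A_2)\bigr). \tag{8}$$
We show that some agent's envy grows linearly with $q$. The marginal gains are bounded independently of $q$, so this refutes 3.

*Case $\gamma<0$.* Here $U\ne0$, since otherwise monotonicity would make $u$ identically zero. The pairs counted in (8) form a matching of the cycle. So $V_1+V_2\le qU$, with equality only if one agent receives everything.

Let $w^*$ be the larger weight for goods and the smaller weight for chores. Then
$$w_1V_1+w_2V_2\le w^*(V_1+V_2)\le w^*qU.$$
Giving everything to the agent with weight $w^*$ attains this bound. Hence $A$ gives everything to one agent, and some agent has envy $q|U|$.

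*Case $\gamma>0$ and $\alpha>\beta$.* Let $X=\{x_1,\dots,x_q\}$ and $Y=\{y_1,\dots,y_q\}$.

If $w_1=w_2$, then (8) forces $e_1(A_1)=e_2(A_2)=0$. Both bundles then have at most $q$ items, hence exactly $q$, and every edge of the cycle is split. So the bundles are $X$ and $Y$, and the holder of $Y$ has envy $q(\alpha-\beta)$.

Otherwise assume by symmetry that $w_1>w_2$. The weighted welfare is
$$w_2a(O)+(w_1-w_2)a(A_1)-\gamma\bigl(w_1e_1(A_1)+w_2e_2(A_2)\bigr).$$
Among allocations with $|A_1|=k$, the term $a(A_1)$ is largest exactly when $A_1\subseteq X$ or $A_1\supseteq X$. These allocations also attain the lower bounds $e_1(A_1)\ge\max\{k-q,0\}$ and $e_2(A_2)\ge\max\{q-k,0\}$. So $A$ has this form, and therefore $v_2(A_1)=v_1(A_1)=V_1$.

Comparing $A$ with $(X,Y)$ and using (8) gives
$$w_1(V_1-q\alpha)\ge w_2(q\beta-V_2)\ge w_2(V_1-q\alpha).$$
Thus $V_1\ge q\alpha$ and $V_2\le q\beta$. Agent 2 has envy at least $q(\alpha-\beta)$. ∎

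## 5 Computation

**Theorem 5.1.** *Fix $n$. In a goods or chores instance with integer order-neutral submodular valuations, an EF1 and fPO allocation can be computed in time polynomial in $m$ and $\log V$, where $V=2+\max_i|v_i(O)|$.*

*Proof.* The slot values, and each $d_s(S)$, can be computed with $O(nm)$ value queries. Take $\delta=1/4$ and $\varepsilon=1/(5nmV^n)$. For each nonzero slot we choose $|\tilde c_s|$ in $(|c_s|,|c_s|+\varepsilon)$. Products of at most $n$ values then rise by less than $1$, so (P3) holds.

Assign the slots subintervals of length $\varepsilon/m$ that enforce the strict order in (P1), and choose the values one at a time. Condition (P2) forbids at most $(nm+1)^{2n}$ values at each step, so a grid of polynomial size contains an admissible one.

The weak order of the bids is determined by the position of each ratio $w_i/w_j$ among at most $m^2$ ratios of perturbed values. Enumerate these at most $(2m^2+1)^{n^2}$ possibilities, and use linear programming to keep those realized by positive weights. As the tie graph is a forest, at most $n-1$ nonzero bids are shared, each by at most $n$ slots. So each possibility has at most $(n!)^{n-1}$ sorted listings once we fix the order of the zero slots. By (5) and (6), that order does not affect the conclusion of Lemma 3.8.

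For each of these listings, compute $A^\pi$ and test EF1. Also test, by linear programming, whether $\pi$ is sorted for bids $w_i'c_{ik}$ with all $w_i'\ge1$. A listing that passes both tests gives an EF1 and fPO allocation by Lemma 3.4(1). The proofs of Lemma 3.6 and Theorem 3.1 show that some listing passes. ∎

When the agents agree on what a useful item is worth, the full statement of [6] survives, with equal weights and any number of agents. The proof runs item transfers like those of [6] once for each item value. The additive case is treated in [7].

**Proposition 5.2.** *Suppose that each item $o$ has a given rational value $\lambda_o>0$, and that every $v_i$ is submodular with $\Delta_i(S;o)\in\{0,\lambda_o\}$. Then a utilitarian optimal EF1 allocation can be computed in polynomial time.*

*Proof.* If $o,o'\notin S$ and $\lambda_o\ne\lambda_{o'}$, then
$$\Delta_i(S;o)-\Delta_i(S+o';o)=\Delta_i(S;o')-\Delta_i(S+o;o')\in\{0,\lambda_o\}\cap\{0,\lambda_{o'}\}=\{0\}.$$
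So $v_i$ is the direct sum of valuations $t\cdot r_{it}$ on the sets $O_t=\{o:\lambda_o=t\}$, where each $r_{it}$ is a matroid rank function.

Process the values $t$ in decreasing order. In phase $t$, use matroid union to give the agents disjoint independent subsets of $O_t$ of maximum total size. Then, as long as possible, move an item $o\in A_j\cap O_t$ to an agent $i$ with $\Delta_i(A_i;o)>0$ and $\lambda(A_i)+t<\lambda(A_j)$. Each move preserves welfare and the equalities $v_i(A_i)=\lambda(A_i)$.

Let $a_i$ be the utility of agent $i$ before the phase. When she holds $h$ items of $O_t$, say that she occupies the levels $a_i+t,\dots,a_i+ht$. There are at most $nm$ levels, at most $m$ of them are occupied, and each move replaces an occupied level by a lower one. So the phase has at most $nm^2$ moves.

Suppose that $i$ envies $j$ at the end. Let $t$ be the smallest value with $r_{it}(A_j\cap O_t)>r_{it}(A_i\cap O_t)$. Some $o\in A_j\cap O_t$ then has positive marginal gain for $i$. If $B_i,B_j$ are the bundles at the end of phase $t$, the stopping rule gives
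$$v_i(B_j-o)\le\lambda(B_j)-t\le\lambda(B_i)=v_i(B_i).$$
In each later phase, $i$ weakly prefers her own share to that of $j$. Hence $v_i(A_j-o)\le v_i(A_i)$.

Finally, the envy-cycle procedure [15] assigns any remaining items, preserving EF1 and lowering no utility. ∎

## 6 Discussion

The existence theorems for matroid rank and for additive valuations are cases of one theorem about order-neutral submodular valuations. Among closed classes, this is the exact domain on which EF1 is compatible with fractional Pareto optimality.

**Running time.** The exponent in Theorem 5.1 depends on $n$. Unlike [6], we do not obtain an algorithm for the whole class that is polynomial in the number of agents. Such an algorithm would have to cover additive goods and additive chores.

**Mixing goods and chores.** Sections 3.1 and 3.2 make no assumption about signs. Theorem 3.1 does need one, because EF1 and fPO can conflict for additive mixtures of goods and chores [16, Theorem 4.3].

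**Ordinary Pareto optimality.** Theorem 4.1 concerns fPO. It does not rule out EF1 and PO for larger classes, or for profiles with a common scale such as those in [9, 16]. It does show that, for any larger closed class, such a guarantee cannot come from maximizing a positively weighted sum of the agents' utilities.
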